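\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,mathrsfs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\trees}{\mathcal{T}}
\newcommand{\hopf}{\mathscr{H}}
\newcommand{\sig}{\mathbf{Sig}}
\newcommand{\bsig}{\mathbf{BSig}}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}

\title[Universality of the Branched Signature Model]{A Direct Proof of Universality for the Branched Signature Model}
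\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy

\begin{abstract}
In this paper, we give a short proof of the universal approximation theorem for the branched signature model of [Ali--Feng, arXiv:2511.00018, 2025]. It rests on one identity: the squared $L^2$ distance from a time-extended branched rough path to a polynomial path is a linear functional of the terminal branched signature. A partition of unity then turns a finite cover by balls into a formula for the approximating model. We need neither the uniqueness of the signature, nor the continuity of the signature map, nor the Stone--Weierstrass theorem. The only approximation result used is Weierstrass's theorem on an interval. The proof covers every H\"older exponent, and the uniform topology as well as the rough path topologies.
\end{abstract}

\maketitle

\section{Introduction}

\textbf{Background and motivation.}
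For a smooth path $\bX$, the branched signature is the family of integrals, indexed by decorated rooted trees, that is generated by the recursion
\[
\ip{\bsig(\bX)_{st},[\tau_1\cdots\tau_n]_i}=\int_s^t\prod_{k=1}^n\ip{\bsig(\bX)_{su},\tau_k}\,d\bX^i_u .
\]
Trees without branching give the iterated integrals of \cite{chen}, on which rough path theory \cite{lyons} is built. The other trees were brought in by \cite{gub} to handle integrals, such as It\^o's, for which integration by parts fails. In \cite{af}, a linear functional of $\bsig(\bX)$ is called a \emph{branched signature model}. The main theorem of that paper, \cite[Theorem 3.6]{af}, says that these models approximate every continuous function on a compact set of time-extended $\alpha$-H\"older branched rough paths, for $\alpha>1/4$.

The earlier proofs of signature universality known to us follow the scheme of \cite{lln}. One checks that signature functionals are continuous, form an algebra and separate points, and then one applies the Stone--Weierstrass theorem. Separation of points requires a uniqueness theorem for the signature. In \cite[Lemma 3.5]{af} it is obtained from smooth approximation, Young integration by parts and a moment problem, and it is then combined with the uniqueness of the rough path extension. Another route goes through uniqueness up to tree-like equivalence, proved in \cite{bgly} and transferred to branched rough paths in \cite{bc}; see \cite{co} for universality in that setting. The shortest route we know, and the closest to ours, was developed for geometric signatures in \cite{cgs,cps} and \cite[Theorem 5.4]{cst}. There the moments $\int_0^T t^k\ip{\sig(\bX)_{0t},\bw}dt$ are read off the terminal signature and shown to determine the rough path, after which a Stone--Weierstrass theorem is applied. Separation followed by Stone--Weierstrass is also the method of the recent results for bracket-extended rough paths \cite{ckp} and for Volterra signatures \cite{aft}.

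\textbf{Main results.}
We prove \cite[Theorem 3.6]{af} by writing the approximating model down. Regard a branched rough path as a curve $x$ in a Euclidean space, with one coordinate for each tree $\tau$ of degree at most $\lfloor1/\alpha\rfloor$, and let $0$ be the time letter. For any polynomial curve $P$ in that space,
\begin{equation}\label{eq:intro}
\int_0^T|x_t-P(t)|^2\,dt=\Big\langle\bsig(\bX)_{0T},\Big[\sum_{\tau}\big(\tau-P^\tau(\bullet_0)\big)^2\Big]_0\Big\rangle .
\end{equation}
So an $L^2$ ball with a polynomial centre is the set where a certain model is positive. We cover the compact set by such balls, with the target function nearly constant on each, and average these constants using the positive parts of the models as weights. It remains only to replace the two scalar functions $u\mapsto\max(u,0)$ and $u\mapsto1/u$ by polynomials.

This removes the uniqueness lemma, the continuity of the signature map and the Stone--Weierstrass theorem from the proof. Chen's identity and the H\"older bounds are not used either. As a result the restriction $\alpha>1/4$ disappears, several lifts of the same path may be present, and compactness in the uniform topology is enough.

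Some of the ingredients are borrowed. Reading time integrals of the path off its terminal signature is the idea behind the moment argument above and the inversion formulas of \cite{bhs}. The weighted average is the classical Schauder projection \cite{ls}, and polynomial cut-off functions are familiar from elementary proofs of the Stone--Weierstrass theorem such as \cite{bd}. Approximating continuous functionals by polynomials in time integrals goes back to \cite{frechet}. Our contribution is to use the distance \eqref{eq:intro} itself. It supplies the cut-off functions at once, so they need not be built from a separating family.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:main} contains the whole proof, which consists of Lemma \ref{lem:dist} and Theorem \ref{thm:uat}. Section \ref{sec:app} applies the same argument to the classical signature.

\section{Preliminaries}\label{sec:pre}

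We recall the objects that appear in the theorem, mostly in the notation of \cite{af}. Fix $T>0$ and $\alpha\in(0,1]$, and set $p=\lfloor1/\alpha\rfloor$.

\subsection{The Hopf algebra of rooted trees}
Let $\trees$ be the set of nonempty rooted trees with vertices decorated by $\{0,1,\dots,d\}$. The Connes--Kreimer Hopf algebra $\hopf$ is the commutative real polynomial algebra generated by $\trees$. Its monomials are called forests, its unit is the empty forest $\mathbf 1$, and the degree $|h|$ of a forest $h$ is its number of vertices. We write $\trees_p$ for the finite set of trees of degree at most $p$.

For a forest $h$, the tree $[h]_i$ is obtained by joining the roots of $h$ to a new root decorated by $i$. This map is extended linearly to $\hopf$, and $\bullet_i:=[\mathbf 1]_i$. The coproduct $\Delta h=\sum h^{(1)}\otimes h^{(2)}$ is the algebra morphism determined by
\[
\Delta[h]_i=[h]_i\otimes\mathbf 1+\sum h^{(1)}\otimes[h^{(2)}]_i .
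\]

\subsection{Branched Rough Path}
A path $\bX:[0,T]\to\RR^{1+d}$ is \emph{time-extended} if $\bX^0_t=t$.

\begin{defn}[Branched signature]\label{def:bsig}
A branched signature of a time-extended $\alpha$-H\"older path $\bX$ is a family of linear functionals $\bsig(\bX)_{st}$ on $\hopf$, for $0\le s\le t\le T$, with coordinates continuous in $(s,t)$, such that $\ip{\bsig(\bX)_{st},\bullet_i}=\bX^i_t-\bX^i_s$ and the following hold.
\begin{enumerate}
\item The map $h\mapsto\ip{\bsig(\bX)_{st},h}$ is a unital algebra morphism from $\hopf$ to $\RR$.
\item $\ip{\bsig(\bX)_{st},[h]_0}=\int_s^t\ip{\bsig(\bX)_{su},h}\,du$ for every $h\in\hopf$.
\item $\ip{\bsig(\bX)_{st},h}=\sum\ip{\bsig(\bX)_{su},h^{(1)}}\ip{\bsig(\bX)_{ut},h^{(2)}}$ for $h\in\hopf$ and $s\le u\le t$.
\item $|\ip{\bsig(\bX)_{st},h}|\le C_h|t-s|^{\alpha|h|}$ for every forest $h$.
\end{enumerate}
We abbreviate $\bsig(\bX)_{0t}$ to $\bsig(\bX)_t$.
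\end{defn}

Properties (1), (3) and (4) are the axioms of a branched rough path. Property (2) is the recursion of \cite[Definition 3.1]{af} at a root carrying the time letter, under the convention of that paper that integration against time is ordinary integration. Our proof uses only (1) and (2).

\begin{rem}
One may prefer to prescribe the coordinates only up to degree $p$. By the extension theorem of \cite{gub}, they then extend uniquely to all degrees so that (1), (3) and (4) hold. This gives the same objects, because (2) is inherited by the extension. Indeed, let $D_{st}(h)$ be the difference of the two sides of (2), and let $h$ be a forest with $|h|\ge p$ such that $D$ vanishes on all forests of smaller degree. By (3),
\[
D_{st}(h)=D_{su}(h)+\sum\ip{\bsig(\bX)_{su},h^{(1)}}D_{ut}(h^{(2)})=D_{su}(h)+D_{ut}(h).
\]
By (4), $|D_{st}(h)|\le C|t-s|^{\alpha(p+1)}$. Since $\alpha(p+1)>1$, summing over finer and finer partitions gives $D_{st}(h)=0$.
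\end{rem}

An element of the step-$p$ Butcher group is specified by its values on $\trees_p$, so we identify that group with $\RR^{\trees_p}$. The branched rough path $(\bsig^p(\bX)_t)_{t\in[0,T]}$ is then the continuous curve
\begin{equation}\label{eq:x}
x=(x^\tau)_{\tau\in\trees_p},\qquad x^\tau_t:=\ip{\bsig(\bX)_t,\tau}.
\end{equation}
Let $\cS^{(p)}\subset C([0,T];\RR^{\trees_p})$ be the set of all these curves, over all paths $\bX$ and all their branched signatures. Throughout, $x$ and $\bsig(\bX)$ are related by \eqref{eq:x}. On $C([0,T];\RR^{\trees_p})$ we use the norm
\[
\|z\|^2:=\sum_{\tau\in\trees_p}\int_0^T|z^\tau_t|^2\,dt .
\]
We give $\cS^{(p)}$ \emph{any topology at least as fine as that of $\|\cdot\|$}. This includes the uniform topology, and hence the H\"older and variation rough path topologies.

\section{Branched Signature Model}\label{sec:main}

In this section we prove the theorem. The one approximation result we quote is Weierstrass's theorem: a continuous real function on a compact interval is a uniform limit of polynomials.

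\subsection{Universal approximation theorem}
A \emph{polynomial path} is a family $P=(P^\tau)_{\tau\in\trees_p}$ of real polynomials in one variable, viewed as a curve on $[0,T]$. Since $\hopf$ is an algebra, polynomials can also be evaluated at its elements.

\begin{lem}[Squared distances are models]\label{lem:dist}
For a polynomial path $P$, set
\[
q_P:=\Big[\sum_{\tau\in\trees_p}\big(\tau-P^\tau(\bullet_0)\big)^2\Big]_0\in\hopf .
\]
Then $\ip{\bsig(\bX)_T,q_P}=\|x-P\|^2$ for every $x\in\cS^{(p)}$.
\end{lem}

\begin{proof}
The algebra morphism $\bsig(\bX)_t$ sends $\tau$ to $x^\tau_t$ and $\bullet_0$ to $t$. It therefore sends the sum inside the bracket to $\sum_\tau(x^\tau_t-P^\tau(t))^2$. Now apply Definition \ref{def:bsig}(2).
\end{proof}

For $\alpha>1/4$, the following statement is \cite[Theorem 3.6]{af}.

\begin{thm}[Universal approximation]\label{thm:uat}
Let $\cK\subset\cS^{(p)}$ be compact and let $f:\cK\to\RR$ be continuous. For each $\varepsilon>0$, some $h\in\hopf$ satisfies
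\[
\sup_{x\in\cK}\big|f(x)-\ip{\bsig(\bX)_T,h}\big|<\varepsilon .
\]
\end{thm}

\begin{proof}
A continuous bijection from a compact space to a metric space is a homeomorphism, so the topology of $\cK$ is that of $\|\cdot\|$. Given $y\in\cK$, choose $r>0$ such that $|f(x)-f(y)|\le\varepsilon/2$ for all $x\in\cK$ with $\|x-y\|<2r$. By Weierstrass's theorem there is a polynomial path $P$ with $\|y-P\|<r$. The open ball of centre $P$ and radius $r$ contains $y$, and its points are at distance less than $2r$ from $y$. By compactness, $\cK$ is thus covered by finitely many open balls $B_j$, with polynomial centres $P_j$ and radii $r_j$, such that $|f-c_j|\le\varepsilon/2$ on $\cK\cap B_j$ for some constants $c_j$.

Put $b_j:=r_j^2\,\mathbf 1-q_{P_j}\in\hopf$. By Lemma \ref{lem:dist}, the function
\[
\beta_j(x):=\ip{\bsig(\bX)_T,b_j}=r_j^2-\|x-P_j\|^2
\]
is continuous on $\cK$ and is positive exactly when $x\in B_j$. Write $u^+=\max(u,0)$. Then $W:=\sum_j\beta_j^+$ takes its values on $\cK$ in some interval $[a,A]$ with $a>0$, and
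\[
g:=\frac1W\sum_jc_j\,\beta_j^+\qquad\text{satisfies}\qquad|f-g|\le\frac1W\sum_j|f-c_j|\,\beta_j^+\le\frac\varepsilon2 .
\]

By Weierstrass's theorem, choose polynomials $\varphi_k$ within $1/k$ of $u^+$ on $[-k,k]$, and $\psi_k$ within $1/k$ of $1/u$ on $[1/k,k]$. Define
\begin{equation}\label{eq:h}
h_k:=\psi_k\Big(\sum_j\varphi_k(b_j)\Big)\,\sum_jc_j\,\varphi_k(b_j)\in\hopf .
\end{equation}
By Definition \ref{def:bsig}(1), $\ip{\bsig(\bX)_T,h_k}$ is the same expression with $\beta_j(x)$ in place of $b_j$. Each $\beta_j$ is bounded, so the two sums converge uniformly on $\cK$ to $W$ and $gW$. For large $k$ the first sum lies in $[a/2,2A]$, where $\psi_k(u)\to1/u$ uniformly. Hence $\ip{\bsig(\bX)_T,h_k}\to g(x)$ uniformly on $\cK$, and we take $h=h_k$ with $k$ large.
\end{proof}

\begin{rem}
If the Stone--Weierstrass theorem is taken for granted and formula \eqref{eq:h} is not wanted, Lemma \ref{lem:dist} finishes the proof immediately. Polynomials in the continuous functions $\|\cdot-P\|^2$ are models, and two points $x\ne y$ are separated by any $P$ with $\|x-P\|<\frac12\|x-y\|$. This ending is a variant of the moment argument of \cite{cps,cst}.
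\end{rem}

\subsection{Structure of the approximating model}
The element \eqref{eq:h} is a polynomial in the trees $[\bullet_0^n]_0$, $[\bullet_0^n\tau]_0$ and $[\tau^2]_0$, with $n\ge0$ and $\tau\in\trees_p$. Evaluating it requires only Riemann integrals of the given curve $x$. This is why the continuity of the signature map is not needed. In the uniform topology that continuity actually fails, so there the span of \emph{all} signature coordinates need not be a subalgebra of $C(\cK)$.

\begin{example}
Let $\alpha>1/2$, so that $p=1$, and let $d=2$ and $T=2\pi$. The paths
\[
\bX^{(n)}_t=\big(t,\ n^{-1/2}(\cos nt-1),\ n^{-1/2}\sin nt\big),\qquad n\ge1,
\]
converge uniformly to $(t,0,0)$. Together with this limit they form a set $\cK$ that is compact in the uniform topology. We have
\[
\big\langle\bsig(\bX^{(n)})_T,[\bullet_1]_2\big\rangle=\int_0^{2\pi}(\cos nt-1)\cos nt\,dt=\pi
\]
for every $n$, while the same coordinate vanishes at the limit. This coordinate is therefore discontinuous on $\cK$, but Theorem \ref{thm:uat} still applies to $\cK$.
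\end{example}

\section{Application: the classical signature model}\label{sec:app}

The argument also gives the geometric counterpart of the theorem; compare \cite[Theorem 2.13]{af} and \cite{cps}. Consider time-extended weakly geometric $\alpha$-H\"older rough paths, again with ordinary integration against time, so that
\[
\ip{\sig(\bX)_t,\bw0}=\int_0^t\ip{\sig(\bX)_u,\bw}\,du
\]
for every word $\bw$. Write $x=(\sig^p(\bX)_t)_{t\in[0,T]}$, and use any topology at least as fine as the $L^2$ topology.

\begin{cor}
Let $\cK$ be a compact set of such rough paths and let $f:\cK\to\RR$ be continuous. For each $\varepsilon>0$, some finite linear combination $\ell$ of words satisfies
\[
\sup_{x\in\cK}\big|f(x)-\ip{\sig(\bX)_T,\ell}\big|<\varepsilon .
\]
\end{cor}

\begin{proof}
Replace $\hopf$ by the shuffle algebra of words, $\trees_p$ by the set of nonempty words of length at most $p$, and $[\,\cdot\,]_0$ by the map that appends the letter $0$. Properties (1) and (2) of Definition \ref{def:bsig} continue to hold, so the proofs of Lemma \ref{lem:dist} and Theorem \ref{thm:uat} apply unchanged.
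\end{proof}

\end{document}
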